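# A Short Convergence Proof for λ-Policy Iteration in Finite Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsekas and Ioffe proved that, in discounted problems with finitely many states and controls, exact λ-policy iteration converges from every starting vector, and eventually contracts the error by the factor $\alpha(1-\lambda)/(1-\alpha\lambda)$ at each iteration. We derive this theorem from two scalar inequalities, both obtained by substitution in a single identity. The proof needs no reduction to a monotone starting condition and no comparison with value iteration. We also extend it to finite stochastic shortest path problems in which a proper policy exists and every improper policy has infinite cost from some state. There it removes the restriction that Bertsekas and Ioffe placed on the starting vector.

## 1. INTRODUCTION

We work with a dynamic programming problem that has states $1,\ldots,n$, a finite nonempty control set $U(i)$ at each state $i$, and a discount factor $\alpha\in(0,1)$. Control $u$ moves the system from $i$ to $j$ with probability $p_{ij}(u)$ and at cost $g(i,u,j)$. The least expected total discounted cost from state $i$ is denoted by $J^*(i)$.

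A stationary policy $\mu$ selects a control $\mu(i)\in U(i)$ at every state, so there are finitely many such policies. Let $P_\mu$ be the transition matrix of $\mu$, and let $g_\mu$ be its vector of expected one-stage costs. For $J\in\mathbb R^n$, put

$$T_\mu J=g_\mu+\alpha P_\mu J,\qquad TJ=\min_\mu T_\mu J.$$

Minima and inequalities of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|_\infty$ is the maximum norm. The mapping $T$ is continuous, being a minimum of finitely many affine mappings. The only background needed for the discounted case is the following classical result (see [Ber95], [Put94]).

**Proposition 1:** The vector $J^*$ is the unique fixed point of $T$. A stationary policy $\mu$ is optimal exactly when $T_\mu J^*=J^*$.

The λ-policy iteration method and its convergence theorem are due to Bertsekas and Ioffe ([BeI96], Prop. 3; see also [BeT96]). Their proof begins with an auxiliary contraction mapping and a formula for its powers. Assuming $TJ_0\le J_0$, it establishes the chain $J^*\le TJ_{t+1}\le J_{t+1}\le TJ_t\le J_t$ by induction. A second induction removes the assumption by comparing two runs of the method, and a series expansion gives the rate. The same plan of monotone convergence followed by a shift is used in [LJM19].

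Another line of analysis rests on a one-sided bound for the Bellman residual $TJ_t-J_t$. It appears, for this and related methods, in Tsitsiklis [Tsi02], Scherrer [Sch13], Canbolat and Rothblum [CaR13], and Section 2.5 of [Ber22]. Efroni, Dalal, Scherrer, and Mannor ([EDS18], Appendix A) shorten it by using constant shifts to fix the sign of the residual. In these arguments the residual is carried through a multistep evaluation operator, and the resulting bound is then converted into bounds on the distance from $J^*$. The eventual rate requires a further calculation. These works also treat noise or approximation errors, which we do not consider.

In this paper, we estimate the increments $J_{t+1}-J_t$ directly. One inequality shows that the iterates can rise only by a finite total amount. A second shows that they are bounded, so they converge, and this second inequality then becomes the rate estimate. No multistep operator, matrix inverse, or second run of the method enters the discounted proof, and all starting vectors are treated alike.

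Several ingredients are borrowed. Our basic identity is a rearrangement of the fixed point equation in [BeI96], Prop. 2(c), and we derive it from the definition of the method. The comparison of two consecutive policies at the same vector is the idea behind the residual bounds cited above. The use of the finiteness of the policy set to bound the iterates is standard (see, e.g., [Che18]). Our contribution is to obtain the increment inequality (2.6) straight from the identity, and to observe that it makes the other steps of the earlier proofs unnecessary.

## 2. CONVERGENCE OF λ-POLICY ITERATION

We first recall the method. Fix $\lambda\in[0,1)$ and any vector $J_0$. Given $J_t$, choose a policy $\mu_{t+1}$ with

$$T_{\mu_{t+1}}J_t=TJ_t, \tag{2.1}$$

breaking ties in any way. Form the temporal differences

$$d_t(i,j)=g\big(i,\mu_{t+1}(i),j\big)+\alpha J_t(j)-J_t(i),$$

and set

$$J_{t+1}=J_t+\Delta_t,\qquad \Delta_t(i)=\sum_{m=0}^\infty(\alpha\lambda)^m E\big[d_t(i_m,i_{m+1})\mid i_0=i\big], \tag{2.2}$$

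where $i_0,i_1,\ldots$ is the Markov chain of $\mu_{t+1}$. We abbreviate $P_{\mu_{t+1}}$ to $P_t$.

The next proposition is the theorem of Bertsekas and Ioffe.

**Proposition 2:** In the discounted problem, for every $\lambda\in[0,1)$ and every $J_0$, the iterates (2.1)-(2.2) converge to $J^*$. Moreover, for all sufficiently large $t$, the policy $\mu_{t+1}$ is optimal and

$$\|J_{t+1}-J^*\|_\infty\le\rho\,\|J_t-J^*\|_\infty,\qquad\text{where}\quad \rho=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}<1. \tag{2.3}$$

**Proof:** Conditioning on the first transition in Eq. (2.2) gives

$$J_{t+1}=T_{\mu_{t+1}}J_t+\alpha\lambda P_t\Delta_t. \tag{2.4}$$

Since $T_{\mu_{t+1}}J_t=T_{\mu_{t+1}}J+\alpha P_t(J_t-J)$ for every vector $J$, we can rewrite this as

$$J_{t+1}=T_{\mu_{t+1}}J+\alpha P_t\big(\lambda(J_{t+1}-J)+(1-\lambda)(J_t-J)\big),\qquad\forall\ J. \tag{2.5}$$

*The increments.* For $t\ge1$, write Eq. (2.5) for iterations $t$ and $t-1$, both with $J=J_t$, and subtract. Since $T_{\mu_{t+1}}J_t\le T_{\mu_t}J_t$ by Eq. (2.1), we get

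$$\Delta_t\le\alpha\lambda P_t\Delta_t+\alpha(1-\lambda)P_{t-1}\Delta_{t-1}. \tag{2.6}$$

Thus the largest rise, $\delta_t=\max\{0,\Delta_t(1),\ldots,\Delta_t(n)\}$, satisfies $\delta_t\le\alpha\lambda\delta_t+\alpha(1-\lambda)\delta_{t-1}$. This says that $\delta_t\le\rho\,\delta_{t-1}$, so $\sum_t\delta_t<\infty$.

*The errors.* Let $\epsilon_t=\|T_{\mu_{t+1}}J^*-J^*\|_\infty$. Put $J=J^*$ in Eq. (2.5), subtract $J^*$, take norms, and collect the terms in $\|J_{t+1}-J^*\|_\infty$. The result is

$$\|J_{t+1}-J^*\|_\infty\le\rho\,\|J_t-J^*\|_\infty+\frac{\epsilon_t}{1-\alpha\lambda}. \tag{2.7}$$

There are finitely many policies, so $\epsilon_t$ takes finitely many values. Since $\rho<1$, the sequence $J_t$ is bounded.

*The limit.* The sequence $J_t-(\delta_0+\cdots+\delta_{t-1})e$ is nonincreasing and bounded. Hence it converges, and so does $J_t$. Then $\Delta_t\to0$, and Eqs. (2.1) and (2.4) give $J_{t+1}-TJ_t\to0$. The limit of $J_t$ is therefore a fixed point of $T$, and so equals $J^*$. Now Eq. (2.5) with $J=J^*$ shows that $\epsilon_t\to0$. Having finitely many values, $\epsilon_t$ is zero for all large $t$. For these $t$, the policy $\mu_{t+1}$ is optimal and Eq. (2.7) is Eq. (2.3). **Q.E.D.**

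### Extension to Stochastic Shortest Path Problems

Now let $\alpha=1$, and add an absorbing state $0$ at which no cost is incurred. Vectors remain indexed by $1,\ldots,n$, with the convention $J(0)=0$ in the temporal differences, and $g_\mu$ includes the cost of transitions to $0$. The $n\times n$ matrices $P_\mu$ are nonnegative and satisfy $P_\mu e\le e$. A policy $\mu$ is *proper* if it reaches $0$ with probability one from every state, or equivalently, if $\sum_kP_\mu^k$ converges.

**Assumption 1:** Some stationary policy is proper, and each stationary policy that is not proper has cost $+\infty$ from some state.

Bertsekas and Tsitsiklis [BeT91] showed that under this assumption, Prop. 1 remains true and $T^kJ\to J^*$ for every $J\in\mathbb R^n$.

In [BeI96], the convergence and rate assertions below are stated under the additional condition $TJ_0\le J_0$. Their way of removing this condition in the discounted case does not carry over, because adding a constant to $J_0$ can now change the minimizing policy. Our argument extends without the condition, once the increments are measured against suitable weights. We are not aware of an earlier proof at this level of generality.

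**Proposition 3:** In the stochastic shortest path problem under Assumption 1, for every $\lambda\in[0,1)$ and every $J_0$, the iterates (2.1)-(2.2) converge to $J^*$, and $\mu_{t+1}$ is optimal for all sufficiently large $t$. If the mappings $T_\mu$ of all optimal policies $\mu$ are contractions of modulus $\beta<1$ in a norm $\|\cdot\|$, then for all sufficiently large $t$,

$$\|J_{t+1}-J^*\|\le\frac{\beta(1-\lambda)}{1-\beta\lambda}\,\|J_t-J^*\|. \tag{2.8}$$

**Proof:** Equations (2.4)-(2.6) hold with $\alpha=1$, and the last of them gives $\delta_t\le\delta_{t-1}$. We will show again that $J_t$ is bounded and $\sum_t\delta_t<\infty$.

Let $\mu$ be proper. Equations (2.1) and (2.4) give $J_{t+1}\le g_\mu+\delta_0e+P_\mu J_t$. Iterating this inequality and using the convergence of $\sum_kP_\mu^k$, we see that $J_t$ is bounded above.

For a lower bound, we use a standard averaging device. Let $H=J^*-e$, choose $N\ge1$ with $T^NH\ge H+e/2$, and put

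$$V=\frac1N\sum_{k=0}^{N-1}T^kH,\qquad \eta=\frac1{2N}.$$

Each $T_\mu$ is affine and majorizes $T$, so

$$T_\mu V\ge\frac1N\sum_{k=0}^{N-1}T^{k+1}H\ge V+\eta e,\qquad\forall\ \mu.$$

Since $P_\mu e\le e$, the inequality $T_\mu V\ge V+\eta e$ persists when a positive multiple of $e$ is subtracted from $V$. We may thus assume that $J_0-V\ge\eta e$. Define

$$W_t=\lambda(J_{t+1}-V)+(1-\lambda)(J_t-V).$$

Equation (2.5) with $J=V$ yields

$$J_{t+1}-V\ge\eta e+P_tW_t. \tag{2.9}$$

If $J_t\ge V$, this implies $(I-\lambda P_t)(J_{t+1}-V)\ge\eta e$, and multiplication by $\sum_{m\ge0}(\lambda P_t)^m$ gives $J_{t+1}-V\ge\eta e$. By induction, $J_t-V\ge\eta e$ for all $t$. Hence $J_t$ is bounded, and there is a constant $M$ with $\eta e\le W_t\le Me$ for all $t$.

Combining Eq. (2.9) for $t$ and $t-1$, with weights $\lambda$ and $1-\lambda$, we obtain a strict reverse of Eq. (2.6):

$$W_t\ge\eta e+\lambda P_tW_t+(1-\lambda)P_{t-1}W_{t-1},\qquad t\ge1. \tag{2.10}$$

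Let $r_t$ be the least $r\ge0$ with $\Delta_t\le rW_t$. Suppose that $t\ge1$ and $r_t>0$. Choose $i$ with $\Delta_t(i)=r_tW_t(i)$, and let $q=(1-\lambda)(P_{t-1}W_{t-1})(i)$, so that $0\le q\le M$. By Eq. (2.10) and then Eq. (2.6),

$$r_t(\eta+q)\le r_t\big(W_t-\lambda P_tW_t\big)(i)\le\big(\Delta_t-\lambda P_t\Delta_t\big)(i)\le r_{t-1}\,q.$$

Thus $r_t\le\frac{M}{M+\eta}\,r_{t-1}$, which is also true when $r_t=0$. Since $\delta_t\le Mr_t$, we conclude that $\sum_t\delta_t<\infty$.

The limit argument in the proof of Prop. 2 now shows that $J_t\to J^*$, and that $T_{\mu_{t+1}}J^*=J^*$ for all large $t$. For these $t$, the policy $\mu_{t+1}$ is optimal. Under the contraction hypothesis we then have $\|P_tx\|\le\beta\|x\|$ for all $x$, so Eq. (2.5) with $J=J^*$ gives

$$\|J_{t+1}-J^*\|\le\beta\lambda\|J_{t+1}-J^*\|+\beta(1-\lambda)\|J_t-J^*\|,$$

which is Eq. (2.8). **Q.E.D.**

## 3. REFERENCES

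[BeI96] Bertsekas, D. P., and Ioffe, S., 1996. "Temporal Differences-Based Policy Iteration and Applications in Neuro-Dynamic Programming," Report LIDS-P-2349, M.I.T., Cambridge, MA (revised 1997).

[BeT91] Bertsekas, D. P., and Tsitsiklis, J. N., 1991. "An Analysis of Stochastic Shortest Path Problems," Mathematics of Operations Research, Vol. 16, pp. 580-595.

[BeT96] Bertsekas, D. P., and Tsitsiklis, J. N., 1996. Neuro-Dynamic Programming, Athena Scientific, Belmont, MA.

[Ber95] Bertsekas, D. P., 1995. Dynamic Programming and Optimal Control, Vol. II, Athena Scientific, Belmont, MA.

[Ber22] Bertsekas, D. P., 2022. Abstract Dynamic Programming, 3rd Edition, Athena Scientific, Belmont, MA.

[CaR13] Canbolat, P. G., and Rothblum, U. G., 2013. "(Approximate) Iterated Successive Approximations Algorithm for Sequential Decision Processes," Annals of Operations Research, Vol. 208, pp. 309-320.

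[Che18] Chen, Y., 2018. "On the Convergence of Optimistic Policy Iteration for Stochastic Shortest Path Problem," arXiv:1808.08763.

[EDS18] Efroni, Y., Dalal, G., Scherrer, B., and Mannor, S., 2018. "Beyond the One-Step Greedy Approach in Reinforcement Learning," Proc. 35th International Conference on Machine Learning, PMLR Vol. 80; arXiv:1802.03654.

[LJM19] Li, Y., Johansson, K. H., and Mårtensson, J., 2019. "Lambda-Policy Iteration with Randomization for Contractive Models with Infinite Policies: Well-Posedness and Convergence (Extended Version)," arXiv:1912.08504.

[Put94] Puterman, M. L., 1994. Markov Decision Processes, Wiley, N. Y.

[Sch13] Scherrer, B., 2013. "Performance Bounds for λ Policy Iteration and Application to the Game of Tetris," Journal of Machine Learning Research, Vol. 14; arXiv:0711.0694.

[Tsi02] Tsitsiklis, J. N., 2002. "On the Convergence of Optimistic Policy Iteration," Journal of Machine Learning Research, Vol. 3, pp. 59-72.
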